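# On the Performance of Kernel Estimators for Arbitrary High-Dimensional Binary Distributions

Claude

*Autonomous unpublished manuscript*

We find the first-order minimum mean summed squared error of Aitchison and Aitken's kernel estimator on $\{0,1\}^m$, as $m\to\infty$, for every sequence of distributions and sample sizes $n$. Grund and Hall (*J. Multivariate Anal.* **44** (1993), 321–344) obtained this minimum for two special models, under conditions which force $n\ge 2^{m-o(m^{2/3})}$. We also compare the estimator with optimal linear shrinkage of the cell frequencies towards the uniform distribution. For every distribution, the ratio of the two optimal risks is within $8\{m^{-1}\log(mn)\}^{1/2}$ of one, so that neighbouring cells give the kernel estimator no first-order advantage when $\log n=o(m)$. For all larger sample sizes we determine the greatest possible advantage, with its exact constant. A form of cross-validation attains the minimum whenever $n\to\infty$ and the largest cell probability tends to zero.

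*Key words and phrases:* binary data, cross-validation, kernel estimator, logarithmic Sobolev inequality, mean squared error, shrinkage, sparseness.

## 1. INTRODUCTION

A sample of $n$ binary vectors of length $m$ often occupies only a tiny fraction of the $2^m$ available cells. The estimator $\hat p$ of Aitchison and Aitken [1] spreads each observation over nearby cells, by an amount governed by a parameter $\theta\in[0,\frac12]$. We ask how small its mean summed squared error,

$$D(\theta)=\sum_i E(\hat p_i-p_i)^2,$$

can be made when $m$ is large.

Grund and Hall [6] studied this question for two models in which $p_i$ is a smooth function of the number of ones in $i$. Their main result, Theorem 2.2 of [6], involves an index $\lambda$ that combines smoothness and sparseness. It states that $\inf D$ is asymptotic to $n^{-1}$, to a fixed fraction of $n^{-1}$, or to $(2n\lambda)^{-1}(\log\lambda)^2$, according as $\lambda$ tends to zero, to a positive constant, or to infinity.

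That theorem has two limitations. The distributions are special, being governed by main effects and two-factor interactions. Also, the optimal $\theta$ must be $o(m^{-1/3})$, which in those models requires $n\ge 2^{m-o(m^{2/3})}$. Thus $n=m^{10}$, and even $n=1.99^m$, are excluded.

We remove both limitations. Theorem 2.1 defines $\lambda$ for an arbitrary distribution and gives the minimum risk, and a parameter attaining it, for every sample size. The three cases persist, but the formulae in the second and third cases change.

We then ask how much of the improvement over the cell frequencies is due to the neighbourhood structure. The natural benchmark is linear shrinkage towards the uniform distribution, which ignores that structure. Theorem 2.2 shows that the two optimal risks agree to first order, uniformly over all distributions, if $\log n=o(m)$. Theorem 2.3 finds the least possible ratio of the risks at every sample size. For $n=2^{\alpha m}$ with $0\le\alpha\le1$, this least ratio converges to

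$$\{1-(2^\alpha-1)^{1/2}\}^2 .$$

Section 2 contains these results. Section 3 treats cross-validation on the whole range of $\theta$. Section 4 returns to the models of [6]. The proofs are collected in the Appendix.

For fixed dimension, the estimator has been analysed by Grund [5] and by Ouyang, Li and Racine [9], among others. Its Kronecker product form and eigenvalues, which are our starting point, are known; see Brown and Rundall [3] and [6, Section 4]. Linear shrinkage in sparse tables was studied by Fienberg and Holland [4], and Walsh series estimators by Raginsky *et al.* [12]. Biroli and Mézard [2] treat kernel estimators for continuous data with exponentially large samples, choosing the bandwidth by Kullback–Leibler loss. The rate $\log\{1+(1-2\theta)^2\}$, which governs our variance term, is known in information theory as the order-two resolvability rate of the binary symmetric channel; see Yu and Tan [15] and Pathegama and Barg [10].

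The main tool for Theorems 2.2 and 2.3 is a weakened form of Samorodnitsky's [13] logarithmic Sobolev inequality. The idea of using such an inequality to bound the norm of a smoothed vector comes from [13] and from Polyanskiy and Samorodnitsky [11]. The results of Section 3 are of the type introduced by Stone [14], and their proof uses the ordering of eigenvalues in the manner of Kneip [7]. General oracle inequalities for kernel selection, such as those of Lerasle *et al.* [8], assume a bounded density and carry an additive remainder. Here the density $2^mp_i$ may be exponentially large, and the minimum risk may be arbitrarily small.

## 2. PROPERTIES OF MEAN SQUARED ERROR

### 2.1. *Summary*

Subsection 2.2 defines measures of roughness which need no model. Subsection 2.3 defines the kernel and shrinkage estimators. Subsection 2.4 gives the minimum risk of the kernel estimator and compares it with that of shrinkage.

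### 2.2. *Description of Cell Probabilities*

Let $m\ge2$, $N=2^m$ and $\mathscr I=\{0,1\}^m$, and write $|i-i'|$ for Hamming distance. Vectors indexed by $\mathscr I$ carry the Euclidean inner product and norm. Let $p$ be a probability vector and $u$ the uniform probability vector.

The Walsh vectors of order $k$ are the maps $i\mapsto(-1)^{\sum_{j\in J}i_j}$, where $J\subseteq\{1,\dots,m\}$ has $k$ elements. Let $A_k$ be the squared norm of the projection of $p$ onto their span. Then

$$A_0=N^{-1},\qquad A\equiv\|p-u\|^2=\sum_{k=1}^mA_k .$$

The discrete Laplacian,

$$(\Delta p)_i=\sum_{i':|i'-i|=1}(p_{i'}-p_i),$$

has eigenvalue $-2k$ at order $k$. We measure roughness by $\|\Delta p\|^2$, and write

$$\pi_k=4k^2A_k/\|\Delta p\|^2,\qquad 1\le k\le m,$$

for the share of the roughness due to order $k$.

In Section 2 we exclude the uniform distribution and the point masses, for which the minimum risk is exactly zero. No other assumption is made about $p$. Limits are taken as $m\to\infty$, with $n\ge1$ and $p$ depending on $m$ in any way.

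### 2.3. *Definition of Estimators*

Let $\tilde p$ be the vector of cell frequencies of a random sample $X_1,\dots,X_n$ from $p$. The kernel estimator is

$$\hat p=K_\theta\tilde p,\qquad (K_\theta)_{ii'}=\theta^{|i-i'|}(1-\theta)^{m-|i-i'|}.$$

Throughout, $\rho=1-2\theta$. The matrix $K_\theta$ is the $m$th Kronecker power of a $2\times2$ matrix with eigenvalues $1$ and $\rho$, and so has eigenvalue $\rho^k$ at order $k$. Put

$$D_*=\min_{0\le\theta\le1/2}D(\theta),\qquad v=D(0)=n^{-1}(1-\|p\|^2).$$

Note that $D(\frac12)=A$, and that $v\sim n^{-1}$ if $\max p_i\to0$.

The shrinkage estimator $z\tilde p+(1-z)u$ has risk $z^2v+(1-z)^2A$. The minimum over $z$ is attained at $z=A/(A+v)$ and equals

$$S=Av/(A+v).$$

This quantity is unchanged by any permutation of the $2^m$ cells.

### 2.4. *Properties of Mean Squared Error*

Define

$$\lambda=\frac{2m^2v}{\|\Delta p\|^2},\qquad \psi(z)=\tfrac12\left\{1-(2z^{-1/m}-1)_+^{1/2}\right\}\quad(z\ge1),$$

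and

$$g(x)=\sum_{k=1}^m\pi_k\left(\frac{1-e^{-kx/m}}{k/m}\right)^2,\qquad q=\min_{0\le x\le\infty}\left\{e^{-x}+\frac{g(x)}{2\lambda}\right\}.$$

Let $x_0$ attain the last minimum.

**THEOREM 2.1.** *Let $m\to\infty$, with $n$ and $p$ arbitrary. Put*

$$\theta_0=\begin{cases}0&\text{if }\lambda\to0,\\ \frac12(1-e^{-x_0/m})&\text{if }\lambda\to\lambda_0\in(0,\infty),\\ \psi(\lambda\log\lambda)&\text{if }\lambda\to\infty.\end{cases}$$

*Then*

$$D_*\sim D(\theta_0)\sim\begin{cases}v&\text{if }\lambda\to0,\\ qv&\text{if }\lambda\to\lambda_0,\\ \displaystyle\sum_{k=1}^mA_k\left\{1-(2\lambda^{-1/m}-1)_+^{k/2}\right\}^2&\text{if }\lambda\to\infty.\end{cases}\tag{2.1}$$

*Moreover, $D_*/v\to1$ if and only if $\lambda\to0$, and $D_*/v\to0$ if and only if $\lambda\to\infty$.*

**THEOREM 2.2.** *For all $m\ge2$, all $n\ge1$ and all $p$,*

$$\left|\frac{D_*}{S}-1\right|\le8\left\{\frac{\log(mn)}{m}\right\}^{1/2}.\tag{2.2}$$

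*For large $m$ and $m\le n\le2^{m/2}$, the constant $8$ cannot be replaced by any number less than $\frac13$.*

**THEOREM 2.3.** *Put $L=\max(1,2^m/n)$. For every sequence $n=n(m)$,*

$$\inf_p\frac{D_*}{S}\sim4\psi(m^2L)^2.\tag{2.3}$$

*The infimum is asymptotically attained by a distribution with independent coordinates, only one of which is biased.*

*Remark* 2.1. Every sequence has a subsequence belonging to one of the three cases of (2.1). Under the models of [6], our $\lambda$ reduces to the index used there; see Section 4.

*Remark* 2.2. If $\liminf\lambda^{1/m}\ge2$, then (2.1) gives $D_*\sim A$. The best kernel estimator then improves exponentially on the cell frequencies, but to first order it is no better than the estimator $u$, which ignores the data.

*Remark* 2.3. If $n^{1/m}\to1+r^2$ with $0\le r\le1$, the right-hand side of (2.3) tends to $(1-r)^2$. If $n\ge2^m$, it is asymptotic to $4m^{-2}(\log m)^2$. Consequently:

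- $D_*\sim S$ uniformly in $p$ if and only if $\log n=o(m)$;
- an unbounded gain over shrinkage requires $n\ge2^{m-o(m)}$;
- the largest gain $S/D_*$, over all distributions and sample sizes, is asymptotic to $m^2/(2\log m)^2$.

*Remark* 2.4. These limits concern the kernel estimator with a single smoothing parameter, and other estimators can do better. Let $p$ be uniform on $\{i:i_1=0\}$ and let $n=m^2$. Then $D_*\sim N^{-1}$, whereas the projection of $\tilde p$ onto orders $0$ and $1$ has risk at most $(mN)^{-1}$.

## 3. PROPERTIES OF SQUARED-ERROR CROSS-VALIDATION

The parameter $\theta_0$ depends on $p$. We now show that $D_*$ also describes the actual loss when the parameter is chosen from the data. Define

$$SSE(\theta)=\|\hat p-p\|^2,\qquad CV(\theta)=\|\hat p\|^2-\frac{2}{n(n-1)}\sum_{j\ne l}(K_\theta)_{X_jX_l}.$$

Grund and Hall [6, Section 3] give mean square approximations to these quantities at each $\theta=o(m^{-1/3})$ under their quadratic models, and state uniform versions on that range without proof. The next theorem needs no model and covers all $\theta$.

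**THEOREM 3.1.** *Assume that $m,n\to\infty$, $\max p_i\to0$ and $nNA\to\infty$. There is a random variable $T$, not depending on $\theta$, such that*

$$\sup_{0\le\theta\le1/2}\frac{|SSE(\theta)-D(\theta)|+|CV(\theta)-SSE(\theta)-T|}{D(\theta)}\to0\tag{3.1}$$

*in probability. If $\hat\theta$ minimises $CV$ on $[0,\frac12]$, then both $SSE(\hat\theta)/D_*$ and $\inf_\theta SSE(\theta)/D_*$ tend to $1$ in probability.*

Under these conditions, therefore, no data-dependent choice of $\theta$ has loss smaller to first order than the risk described in Section 2.

Since $NA$ is the chi-squared divergence of $p$ from $u$, the condition $nNA\to\infty$ excludes only distributions very close to uniform. It can be dropped if a short interval is deleted from the search.

**THEOREM 3.2.** *Assume only that $m,n\to\infty$ and $\max p_i\to0$; the case $p=u$ is allowed. Let $\check\theta$ minimise $CV$ on $\Theta=[0,\frac12-m^{-1/4}]\cup\{\frac12\}$. Then for each $\eta>0$,*

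$$P\{|SSE(\check\theta)-D_*|\le\eta D_*\}\to1 .$$

## 4. DISCUSSION OF THE ANISOTROPIC AND ISOTROPIC MODELS

The anisotropic model of [6] is

$$p_i=Cf\{\delta(|i|-\tfrac12m)\},\tag{4.1}$$

where $f\ge0$ is fixed, $f(0)>0$, and $|i|$ is the number of ones in $i$. Two cases are treated there.

(b1) $f''$ is bounded and $m\delta^2\to0$. We take $f'(0)\ne0$, which is needed for the index of [6] to be finite.

(b2) $f(x)=a_0+a_1x+a_2x^2$, with $a_0a_2\neq0$.

For quadratic $f$, the isotropic model of [6] makes $p_i$ proportional to $a_0+a_2\delta^2|i|/m$. The constant in the second case of their theorem is

$$q_0(\lambda)=\min_{x\ge0}\{e^{-x}+x^2/(2\lambda)\}.$$

We call $(\pi_k)$ *tight* if $\lim_{l\to\infty}\limsup_m\sum_{k>l}\pi_k=0$.

**THEOREM 4.1.** (I) *Suppose that $(\pi_k)$ is tight and $\max p_i\to0$. If $\lambda\to\lambda_0\in(0,\infty)$, then $D_*\sim n^{-1}q_0(\lambda_0)$. If $\lambda\to\infty$ and $\log\lambda=o(m)$, then*

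$$D_*\sim(2n\lambda)^{-1}(\log\lambda)^2.\tag{4.2}$$

*If $\pi_1\to1$ and $m^{-1}\log\lambda\to s\in(0,\infty)$, then the ratio of the left side of* (4.2) *to the right side tends to $s^{-2}\{1-(2e^{-s}-1)_+^{1/2}\}^2$.*

(II) *Under* (b1), (b2) *or the quadratic isotropic model, $(\pi_k)$ is tight and $\max p_i\to0$. Under* (b1), *$\pi_1\to1$ and $N\|\Delta p\|^2\sim m\delta^2f'(0)^2/f(0)^2$. Under* (b2),

$$N\|\Delta p\|^2=\frac{a_1^2m\delta^2+2(1-m^{-1})a_2^2m^2\delta^4}{(a_0+\frac14a_2m\delta^2)^2}.\tag{4.3}$$

(III) *In* (4.1), *let $f\ge0$ be any nonconstant continuous function of at most polynomial growth. Suppose that $m\delta^2\to l\in(0,\infty)$ and $n^{1/m}\to1+r^2$, with $0\le r<1$. Put $\Gamma(s)=E\{f(Z_1)f(Z_2)\}$, where $(Z_1,Z_2)$ is centred normal with variances $l/4$ and correlation $s$. Then*

$$2^mD_*\to\{\Gamma(1)-2\Gamma(r)+\Gamma(r^2)\}/\Gamma(0).$$

*Remark* 4.1. Together with the first case of (2.1), Parts (I) and (II) recover the risk formulae of Theorems 2.2 and 2.4 of [6]. One constant needs correction: when $m\delta^2\to\infty$ the limit of (4.3) is $32$, where [6] has $16$.

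*Remark* 4.2. In [6], formula (4.2) is obtained for $\log\lambda=o(m^{2/3})$. Part (I) extends it to $\log\lambda=o(m)$, and shows that $o(m)$ cannot be replaced by $O(m)$.

## APPENDIX

Write $D=B+V$, where

$$B(\theta)=\|p-K_\theta p\|^2,\qquad V(\theta)=E\|K_\theta(\tilde p-p)\|^2 .$$

Define

$$H(\theta)=-\log\{\theta^2+(1-\theta)^2\}=\log2-\log(1+\rho^2).$$

This function increases concavely from $0$ to $\log2$, and $H'(\theta)=4\rho/(1+\rho^2)$ lies between $2\rho$ and $2$. Hence, for $0<\eta<1$,

$$\theta\le H(\theta)\le2\theta,\qquad H(\theta)-H\{(1-\eta)\theta\}\ge\eta^2\theta,\qquad \log2-H(\theta)\ge\tfrac23\rho^2.\tag{A.1}$$

The function $\psi$ satisfies

$$mH\{\psi(z)\}=\min(\log z,\ m\log2).\tag{A.2}$$

Also $\psi(z)$ is a fixed continuous function of $s=m^{-1}\log z$. That function is positive for $s>0$, asymptotic to $s/2$ at zero, and constant for $s\ge\log2$. Therefore

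$$\log z\sim\log z'\quad\text{implies}\quad\psi(z)\sim\psi(z').\tag{A.3}$$

### Proof of Theorem 2.1

*Part* (i): *Bias Contribution*

We have $B(\theta)=\sum_{k\ge1}A_k(1-\rho^k)^2$ and $1-\rho^k=2\theta(1+\rho+\dots+\rho^{k-1})$. Thus $B$ is nondecreasing, $B(\theta)/\theta^2$ is nonincreasing, and

$$4\theta^2A\le B(\theta)\le\theta^2\|\Delta p\|^2=2v(m\theta)^2/\lambda.\tag{A.4}$$

If $\rho=e^{-x/m}$, then

$$B(\theta)=v\,g(x)/(2\lambda),\qquad(1-e^{-x})^2\le g(x)\le x^2.\tag{A.5}$$

The bounds hold because $(1-e^{-sx})/s$ is nonincreasing in $s\in(0,1]$.

*Part* (ii): *Variance Contribution*

The eigenvalues of $K_\theta$ show that $V$ is nonincreasing, with $V(\frac12)=0$. Put $\tau=(1-\rho^2)/(1+\rho^2)$. The entries of $K_\theta^2$ are $e^{-mH(\theta)}\tau^{|i-i'|}$, so

$$V(\theta)=n^{-1}\{e^{-mH(\theta)}-\|K_\theta p\|^2\}=n^{-1}e^{-mH(\theta)}E\left(1-\tau^{|X_1-X_2|}\right).\tag{A.6}$$

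The last integrand vanishes if $X_1=X_2$. Otherwise it lies between $1-\tau\ge\rho^2$ and $1$. Since $P(X_1\ne X_2)=nv$,

$$\rho^2e^{-mH(\theta)}\le V(\theta)/v\le e^{-mH(\theta)}.\tag{A.7}$$

*Part* (iii): *Mean Squared Error*

Put $\rho=e^{-x/m}$. Both bounds in (A.7) are monotone in $x\in[0,\infty]$ and converge pointwise to the continuous function $e^{-x}$. They therefore converge uniformly. By (A.5),

$$D(\theta)/v=e^{-x}+g(x)/(2\lambda)+o(1)$$

uniformly in $x$, whatever the behaviour of $\lambda$. Hence $D_*/v=q+o(1)$. Using $e^{-x}\ge e^{-2x}$ and (A.5), we get

$$(1+2\lambda)^{-1}\le q\le q_0(\lambda).$$

The function $q_0$ is less than $1$, is nonincreasing, and tends to $0$ at infinity. This proves the first two cases of (2.1) and the last sentence of the theorem.

Now let $\lambda\to\infty$ and put $\theta_1=\psi(\lambda)$. The third expression in (2.1) is $B(\theta_1)$. By (A.1) and (A.2), $m\theta_1\to\infty$, and so (A.5) gives

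$$B(\theta_1)\ge\{1-o(1)\}\,v/(2\lambda).$$

By (A.3), $\theta_0\sim\theta_1$. The monotonicity properties in Part (i) then give $B(\theta_0)\sim B(\theta_1)$. Either $\theta_0=\frac12$ and $V(\theta_0)=0$, or (A.2) and (A.7) give $V(\theta_0)\le v/(\lambda\log\lambda)$. Thus $D(\theta_0)\sim B(\theta_1)$.

For the lower bound, fix $\eta\in(0,1)$. If $\theta\ge(1-\eta)\theta_1$, then $B(\theta)\ge(1-\eta)^2B(\theta_1)$. If $\theta<(1-\eta)\theta_1$, then $\rho\ge\eta$, and (A.1), (A.2), (A.7) and (A.4) give

$$V(\theta)\ge\frac{\eta^2v}{\lambda}\,e^{\eta^2m\theta_1}\ge\frac{\eta^2e^{\eta^2m\theta_1}}{2(m\theta_1)^2}\,B(\theta_1).$$

The coefficient of $B(\theta_1)$ diverges. Hence $\liminf D_*/B(\theta_1)\ge(1-\eta)^2$, and we let $\eta\to0$. ∎

### Proof of Theorems 2.2 and 2.3

Put $G=N\|p\|^2$ and $R=(D_*/S)^{1/2}$. Since $G/A\ge N$,

$$Gv/S=G(1+v/A)\ge G+(N-G)/n\ge L.\tag{A.8}$$

*Part* (i): *Loss of Norm under Smoothing*

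The first lemma says that a smoothed distribution can remain concentrated only if smoothing has reduced its norm by a definite factor. Inequality (A.10) in its proof is a weakened form of [13, Corollary 1.3]. We derive it directly.

**LEMMA A.1.** *Let $0\le\theta<\frac12$, $y=\|K_\theta p\|/\|p\|$ and $\varphi=\psi(y^2G)$. Then*

$$e^{mH(\varphi)}=y^2G,\qquad y\le\rho^{m\varphi}.$$

*Proof.* The vector $w=K_\theta p$ is a probability vector, so $y^2G=N\|w\|^2\in[1,N]$. The first assertion follows from (A.2).

Let $h(r)=-r\log r-(1-r)\log(1-r)$ and $s=1-2r$. Expansion in powers of $s$ gives

$$h(r)-\log\{1+4r(1-r)\}=\sum_{j\ge1}c_js^{2j},\qquad c_j=\frac1j\left(\frac1{2^j}-\frac1{4j-2}\right).$$

Here $c_j\ge0$ for $j\le3$ and $c_j<0$ for $j\ge4$. Taking $s=1$ shows that $\sum c_j=0$. The series is therefore at least $s^6\sum c_j=0$, so that

$$h(r)\ge\log\{1+4r(1-r)\}.\tag{A.9}$$

Let $Y$ have distribution $w_i^2/\|w\|^2$. Let $r_j$ be the conditional probability that $Y_j=1$ given the other coordinates, and define

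$$\zeta=\frac1m\sum_{j=1}^mE\left[2\{r_j(1-r_j)\}^{1/2}\right]=\frac{1}{m\|w\|^2}\sum_i\sum_{i':|i'-i|=1}w_iw_{i'}.$$

The Shannon entropy of $Y$ is $2E\log(\|w\|/w_Y)$. By Jensen's inequality and $\sum w_i=1$, it is at most $-\log\|w\|^2$. By the chain rule, and because conditioning reduces entropy, it is at least $\sum_jEh(r_j)$. The function $\log(1+x^2)$ is convex on $[0,1]$, so (A.9) yields

$$-\log\|w\|^2\ge m\log(1+\zeta^2).$$

Let $\omega_k$, for $0\le k\le m$, be the fraction of $\|w\|^2$ at order $k$. Then

$$\sum_kk\omega_k=-\frac{\langle w,\Delta w\rangle}{2\|w\|^2}=\tfrac12m(1-\zeta)\ge m\psi(N\|w\|^2)=m\varphi.\tag{A.10}$$

A further application of Jensen's inequality gives $y^{-2}=\sum\omega_k\rho^{-2k}\ge\rho^{-2m\varphi}$. ∎

*Part* (ii): *Constraints on the Risk Ratio*

**LEMMA A.2.** *If $R<1$, there exist $0\le a\le b\le\frac12$ such that*

$$b\le\tfrac12R+a,\tag{A.11}$$

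$$2mab\le-\log(1-R),\tag{A.12}$$

$$m\{H(a)+H(b)\}\ge\log\{L(1-R)^4/R^2\}.\tag{A.13}$$

*Proof.* Let $\theta$ minimise $D$. By the Cauchy–Schwarz inequality,

$$R=\{(B+V)(A^{-1}+v^{-1})\}^{1/2}\ge(B/A)^{1/2}+(V/v)^{1/2}.$$

By (A.4), $2\theta\le R$, and so $\rho\ge1-R>0$. Take $y$ and $\varphi$ from Lemma A.1, and put $a=\min(\theta,\varphi)$ and $b=\max(\theta,\varphi)$.

The triangle inequality and $A\le\|p\|^2$ give $(B/A)^{1/2}\ge1-y$. Therefore

$$1-R\le y\le e^{-2m\theta\varphi},$$

which proves (A.12).

Put $z=e^{-m\theta}$. By (A.1) and (A.7), $(V/v)^{1/2}\ge\rho z$. Since $2\varphi\le1$, concavity gives $y\le z^{2\varphi}\le1-2\varphi+2\varphi z$. Hence

$$R\ge1-y+\rho z\ge2\varphi+(1-2\varphi)z-2\theta z\ge2\varphi-2\theta .$$

Together with $2\theta\le R$, this proves (A.11).

Finally, by (A.7), (A.8) and Lemma A.1,

$$R^2\ge V/S\ge\rho^2e^{-mH(\theta)}L/G=\rho^2y^2L\,e^{-m\{H(\theta)+H(\varphi)\}}.$$

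Both $\rho$ and $y$ are at least $1-R$, and (A.13) follows. ∎

*Part* (iii): *Lower Bound in Theorem* 2.2

Put $\varepsilon=\{m^{-1}\log(mn)\}^{1/2}$. Since $0\le D_*\le\min(A,v)\le2S$, inequality (2.2) is trivial if $\varepsilon\ge\frac18$. In this part and the next we assume $\varepsilon<\frac18$. Then $m>44$ and $\varepsilon\ge m^{-1/2}$.

It suffices to prove that $R\ge1-4\varepsilon$, and we may suppose that $1-R>m^{-1/2}$. By (A.13),

$$H(a)+H(b)\ge\log2-2\varepsilon^2\ge\tfrac12 .$$

Thus $b\ge\frac18$ by (A.1), and (A.12) gives $a\le2m^{-1}\log m\le2\varepsilon^2$. It follows that $H(b)\ge\log2-6\varepsilon^2$, and so $1-2b\le3\varepsilon$ by (A.1). Now (A.11) gives

$$R\ge1-3\varepsilon-4\varepsilon^2\ge1-4\varepsilon .$$

*Part* (iv): *Upper Bound in Theorem* 2.2

Let $z=A/(A+v)=S/v$. If $z\le\varepsilon$, then $D_*\le A=S/(1-z)\le(1+2\varepsilon)S$.

Otherwise $z>m^{-1/2}$. Choose $\theta$ so that $(1-\theta)^m=z$. Then $\theta\le m^{-1}\log(1/z)\le\varepsilon$. The diagonal entries of $K_\theta$ equal $z$, so $K_\theta p\ge zp$ entrywise. In the notation of Lemma A.1, this gives

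$$\langle p,K_\theta p\rangle\ge z\|p\|^2,\qquad y\ge z .$$

By (A.8), $G\ge zN/n$, and hence

$$y^2G\ge z^3N/n\ge Ne^{-2m\varepsilon^2}.\tag{A.14}$$

Thus $H(\varphi)\ge\log2-2\varepsilon^2$, and $2\varphi\ge1-2\varepsilon$ by (A.1). Since $\rho\le(1-\theta)^2$, Lemma A.1 gives $y^2\le z^{4\varphi}\le z^{2-4\varepsilon}$. By (A.7),

$$V/v\le z^2\{1+\theta^2(1-\theta)^{-2}\}^m\le z^2e^{4m\theta^2}\le z^{2-4\varepsilon}.$$

The weighted arithmetic–geometric mean inequality gives $z^{2-4\varepsilon}\le z^2+4\varepsilon z(1-z)$. Therefore

$$B\le\|p\|^2(1-2z+y^2)\le\|p\|^2\{(1-z)^2+4\varepsilon z(1-z)\},$$

$$V\le v\{z^2+4\varepsilon z(1-z)\}.$$

By (A.14), $G\ge e^{m/2}\ge1+\frac12m$, so that $\|p\|^2/A=G/(G-1)\le1+\varepsilon$. Also

$$A(1-z)^2+vz^2=(A+v)z(1-z)=S .$$

Consequently $D(\theta)\le(1+\varepsilon)(1+4\varepsilon)S\le(1+8\varepsilon)S$. This proves (2.2).

*Part* (v): *Lower Bound in Theorem* 2.3

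Put $t=\psi(m^2L)$. By (A.1) and (A.2), $mt\to\infty$. Suppose that for some fixed $\eta\in(0,1)$ there are distributions with $R\le2(1-\eta)t$ along a subsequence. Then $1-R\ge\eta$, and (A.13) gives

$$m\{H(a)+H(b)\}\ge\log(m^2L)-2\log(2mt)+4\log\eta\ge mH(t)-o(mt).$$

By (A.1), $b\ge t/5$ for large $m$. By (A.12), $2mab\le R/(1-R)\le2t/\eta$. Hence $a=O(m^{-1})=o(t)$, and so

$$H(b)\ge H(t)-o(t).$$

On the other hand, (A.11) gives $b\le(1-\frac12\eta)t$ for large $m$. Then (A.1) gives $H(b)\le H(t)-\frac14\eta^2t$, a contradiction.

*Part* (vi): *Attainment of the Bounds*

Let $p_i=N^{-1}\{1+c(-1)^{i_1}\}$, where $0<c\le1$. Then

$$A=A_1=c^2/N,\qquad v\sim n^{-1},\qquad\lambda=m^2v/(2A).$$

For Theorem 2.3, take $c^2=\min\{1,N/(n\log m)\}$. Then $v/A\sim\max(N/n,\log m)$, so $S\sim A$ and $\log\lambda\sim\log(m^2L)$. Theorem 2.1 and (A.3) give $D_*\sim4\psi(\lambda)^2A\sim4t^2S$.

For the last assertion of Theorem 2.2, take $c=1$ and $\rho^2=(4m)^{-1}\log n$. If $m\le n\le2^{m/2}$, then $\varepsilon/3\le\rho\le\frac13$. By (A.7), $V\le n^{-3/4}A$. Thus, for large $m$,

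$$D_*/S\le\{(1-\rho)^2+m^{-3/4}\}(1+2^{1-m/2})\le1-\rho\le1-\varepsilon/3 .\qquad∎$$

### Proof of Theorems 3.1 and 3.2

Put $\gamma=\|p\|^2/n$, and let $d=d(m)>0$ be any sequence with $\gamma/d\to0$. In Parts (i)–(iii) we prove that, for a suitable $T$,

$$\sup_\theta\frac{|SSE-D|+|CV-SSE-T|}{D+d}\to0\quad\text{in probability.}\tag{A.15}$$

All $o_p$ terms are uniform in the smoothing parameters, and we assume that $\gamma\le d$.

Let $e_i$ be the unit vector at cell $i$. Define

$$\xi_j=e_{X_j}-p,\qquad\xi=\tilde p-p,\qquad w_\theta=p-K_\theta p,$$

$$Q(\rho)=\frac1{n(n-1)}\sum_{j\ne l}\langle\xi_j,K_\theta\xi_l\rangle,\qquad Y(\theta)=\|K_\theta\xi\|^2,\qquad Z(\theta,\theta')=\langle K_\theta\xi,w_{\theta'}\rangle .$$

Put $U(\rho)=(1+\rho^2)^m/(nN)$. By (A.6), $U(\rho)\le V(\theta)+\gamma$.

*Part* (i): *Contribution of $Q$ and $Y$*

Let $M$ be a matrix with entries $M_{ii'}=\kappa_{i+i'}$, where addition is modulo $2$. The variable $\langle\xi_1,M\xi_2\rangle$ is obtained from $M_{X_1X_2}$ by centring in each argument, which is an orthogonal projection. Hence

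$$E\langle\xi_1,M\xi_2\rangle^2\le\sum_l\kappa_l^2\sum_ip_ip_{i+l}\le\|\kappa\|^2\|p\|^2 .$$

If $M$ has eigenvalue $\mu_k$ at order $k$, then $\|\kappa\|^2=N^{-1}\sum\binom mk\mu_k^2$. Terms of $Q$ belonging to distinct unordered pairs are uncorrelated. Taking $\mu_k=\rho^k$ and $\mu_k=k\rho^{k-1}$ in turn, we obtain

$$EQ(\rho)^2\le4\gamma U(\rho),\qquad EQ'(\rho)^2\le4\gamma(m+m^2\rho^2)U(\rho).$$

For $0\le r\le m$, put $\rho_r=(r/m)^{1/2}$ and $U_r=U(\rho_r)$. For $r\ge1$, the interval $J_r=[\rho_{r-1},\rho_r]$ has length $|J_r|\le(rm)^{-1/2}$, and

$$\tfrac32\le U_r/U_{r-1}=\{1+(m+r-1)^{-1}\}^m\le e .$$

Since $\sup_{J_r}Q^2\le2Q(\rho_r)^2+2|J_r|\int_{J_r}(Q')^2$, we have $E\sup_{J_r}Q^2\le24\gamma U_r$. The $U_r$ grow geometrically, so

$$E\sup_\rho\frac{Q(\rho)^2}{\{U(\rho)+d\}^2}\le24e\gamma\sum_{r=1}^m\frac{U_{r-1}}{(U_{r-1}+d)^2}=O(\gamma/d).$$

As $U(\rho^2)\le U(\rho)\le V(\theta)+d$, it follows that

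$$|Q(\rho)|+|Q(\rho^2)|=o_p\{V(\theta)+d\}.\tag{A.16}$$

The norm of $K_\theta e_i$ does not depend on $i$, so $\|K_\theta\xi_j\|^2=nV-2\langle K_\theta\xi_j,K_\theta p\rangle$. Therefore

$$Y=V-2n^{-1}\langle K_\theta\xi,K_\theta p\rangle+(1-n^{-1})Q(\rho^2).$$

The middle term is at most $2(\gamma Y)^{1/2}\le(\gamma/d)^{1/2}(Y+d)$ in absolute value. Hence

$$Y(\theta)=V(\theta)+o_p\{V(\theta)+d\}.\tag{A.17}$$

*Part* (ii): *Contribution of $Z$*

The matrix $K_\theta$ is a contraction, and each of its rows has squared norm $nU(\rho)$. With $w=w_{\theta'}$, the Cauchy–Schwarz inequality gives

$$EZ(\theta,\theta')^2\le n^{-1}\sum_ip_i(K_\theta w)_i^2\le n^{-1}\max_i|(K_\theta w)_i|\,\|p\|\,\|w\|\le\{\gamma U(\rho)\}^{1/2}B(\theta').$$

Put $F(\theta,\theta')=V(\theta)+B(\theta')+d$. The last bound implies $EZ^2/F^2\le(\gamma/F)^{1/2}$.

Fix $\eta\in(0,1)$. For each integer $j\ge0$ for which it is possible, choose $s_j$ with $V(s_j)+d=d(1+\eta)^j$. Likewise choose $t_l$ with $B(t_l)+d=d(1+\eta)^l$. Then

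$$E\max_{j,l}\frac{Z(s_j,t_l)^2}{F(s_j,t_l)^2}\le(\gamma/d)^{1/2}\sum_{j,l\ge0}(1+\eta)^{-(j+l)/4}\to0.\tag{A.18}$$

Both $V$ and $B$ are continuous and take the value zero. So, given $(\theta,\theta')$, there is a grid point $(s,t)$ with

$$0\le V(\theta)-V(s)\le\eta F,\qquad0\le B(\theta')-B(t)\le\eta F,$$

where $F=F(\theta,\theta')$.

The eigenvalues of $K_\theta$ are nonnegative and all nonincreasing in $\theta$. Those of $I-K_\theta$ are nonnegative and all nondecreasing. Apply the inequality $(x-x')^2\le|x^2-x'^2|$, valid for $x,x'\ge0$, at each order. With (A.17), this gives

$$\|K_\theta\xi-K_s\xi\|^2\le|Y(\theta)-Y(s)|\le\{\eta+o_p(1)\}F,$$

$$\|w_{\theta'}-w_t\|^2\le|B(\theta')-B(t)|\le\eta F .$$

Consequently

$$|Z(\theta,\theta')-Z(s,t)|\le\|K_\theta\xi-K_s\xi\|\,\|w_{\theta'}\|+\|K_s\xi\|\,\|w_{\theta'}-w_t\|\le\{2\eta^{1/2}+o_p(1)\}F .$$

Since $\eta$ is arbitrary, (A.18) yields

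$$Z(\theta,\theta')=o_p\{V(\theta)+B(\theta')+d\}.\tag{A.19}$$

*Part* (iii): *Proof of* (A.15)

Direct expansion gives

$$SSE=B-2Z(\theta,\theta)+Y,\qquad CV-SSE=-\|p\|^2-2\langle\xi,K_\theta p\rangle-2Q(\rho).$$

Let $\theta_*$ minimise $D$, and put $T=-\|p\|^2-2\langle\xi,K_{\theta_*}p\rangle$. The kernel matrices commute, so

$$CV-SSE-T=-2Z(\theta,\theta_*)+2Z(\theta_*,\theta)-2Q(\rho).$$

Since $D(\theta_*)\le D(\theta)$, result (A.15) follows from (A.16), (A.17) and (A.19).

*Part* (iv): *Choice of $d$*

For Theorem 3.1 we take $d=D_*$. We must show that $\gamma=A/n+(nN)^{-1}$ is $o(D_*)$. The assumptions give $v\sim n^{-1}$ and $A\to0$, and hence $A/n=o\{\min(A,v)\}$.

If $n\le m^3$, Theorem 2.2 gives $D_*\sim S\ge\frac12\min(A,v)$. If $n>m^3$, use (A.7) for $\theta\le m^{-1}$ and (A.4) for $\theta\ge m^{-1}$. For large $m$ this gives $D_*\ge\min(v/10,\,4A/m^2)$. In either case $A/n=o(D_*)$.

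Splitting instead at $\theta=\frac14$ gives

$$D_*\ge\tfrac14\min\{A,\ (5/8)^mv\}.$$

Thus $nND_*\to\infty$. This proves (3.1), from which the remaining assertions of Theorem 3.1 follow directly.

For Theorem 3.2, note that each $\theta\notin\Theta$ satisfies $D(\theta)\ge(1-2m^{-1/4})^2D(\frac12)$, by (A.4). Hence

$$D_*\le\min_\Theta D\le\{1+o(1)\}D_*.\tag{A.20}$$

By passing to subsequences, we may assume that $nNA$ either diverges or is bounded. In the first case, (3.1) and (A.20) give the result.

In the second case, take $d=m/(nN)$, so that $A+\gamma=o(d)$. Uniformly in $\theta\le\frac12-m^{-1/4}$,

$$D(\theta)/d\ge\{U(\rho)-\gamma\}/d\ge m^{-1}(1+4m^{-1/2})^m-o(1)\to\infty,$$

whereas $D(\frac12)/d\to0$. Thus $\min_\Theta D=A$ for large $m$, and (A.15) gives $P(\check\theta=\frac12)\to1$. Since $SSE(\frac12)=A$, the result follows from (A.20). ∎

### Proof of Theorem 4.1

(I) Tightness implies that $g(x)\to x^2$ uniformly on bounded intervals. Since $g$ is increasing, $q\to q_0(\lambda_0)$ when $\lambda\to\lambda_0$. Next,

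$$B(\theta)=\frac{2v(m\theta)^2}{\lambda}\sum_k\pi_k\left(\frac{1-\rho^k}{2k\theta}\right)^2 .$$

Each ratio in parentheses lies in $[0,1]$ and tends to $1$ as $\theta\to0$. For $k=1$ it equals $1$. So the sum tends to $1$ if $(\pi_k)$ is tight and $\theta\to0$, and also if $\pi_1\to1$. Now take $\theta=\psi(\lambda)$ and apply Theorem 2.1, noting that $\psi(\lambda)\sim(2m)^{-1}\log\lambda$ when $\log\lambda=o(m)$.

(II) Put $\sigma=\frac12\delta m^{1/2}$ and $W=m^{-1/2}(2|i|-m)$, and take expectations with $i$ uniform on $\mathscr I$. Then $Np_i=f(\sigma W)/Ef(\sigma W)$. The vector $W$ is of order $1$ and has mean square $1$. The vector $W^2-1$ is of order $2$ and has mean square $2(1-m^{-1})$.

Under (b2), with $c=a_0+a_2\sigma^2$,

$$NA_1=a_1^2\sigma^2/c^2,\qquad NA_2=2(1-m^{-1})a_2^2\sigma^4/c^2,$$

and $A_k=0$ for $k>2$. This gives tightness and (4.3).

Under (b1), Taylor's theorem shows that the Laplacian of $f(\sigma W)$ equals

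$$-2\sigma Wf'(\sigma W)+O(\sigma^2)=-2\sigma f'(0)W+O\{\sigma^2(1+W^2)\}.$$

Since $\sigma\to0$, $EW^4\le3$ and $Ef(\sigma W)\to f(0)$, both claims about (b1) follow.

In the isotropic model $p$ is affine in $|i|$, so $\pi_1=1$. In all three cases $N\|p\|^2$ is bounded, and hence $\max p_i\to0$.

(III) Let $i$ be uniform, and obtain $i'$ by reversing each coordinate independently with probability $\theta$. The corresponding variables $W$ and $W'$ are normalised sums of independent pairs of signs with correlation $\rho$. Each of their moments is bounded in $m$. If $\rho\to s$, the bivariate central limit theorem and uniform integrability give

$$N\langle p,K_\theta p\rangle=\frac{E\{f(\sigma W)f(\sigma W')\}}{\{Ef(\sigma W)\}^2}\to\frac{\Gamma(s)}{\Gamma(0)}.$$

In particular $NA\to\Gamma(1)/\Gamma(0)-1>0$, and $v\sim n^{-1}$. Since $v/(2A)\le\lambda\le m^2v/(2A)$, we have $\lambda^{1/m}\to2/(1+r^2)>1$. Thus $\lambda\to\infty$ and $1-2\psi(\lambda)\to r$. The result follows from Theorem 2.1 and the identity

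$$B(\theta)=\|p\|^2-2\langle p,K_\theta p\rangle+\langle p,K_\theta^2p\rangle .\qquad∎$$
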